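# CONVERSE DUALITY IN VECTOR OPTIMIZATION WITH ALGEBRAICALLY CLOSED UPPER IMAGES: CODIMENSION AND A TRANSFINITE KOMLÓS PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günther, Khazayel and Tammer proved converse Lagrangian duality for regular vector optimization problems in real linear spaces whose upper image is convex and closed in the convex core topology. We ask when closedness along lines is enough. Suppose that the ordering cone $K$ is relatively solid or closed in some Fréchet space, and that some linear functional is strictly positive on $K$ outside its lineality space. Then algebraic closedness is enough if $K-K$ has finite codimension in the image space, and it is not enough if this codimension is uncountable. In countably infinite codimension, it is enough if and only if $K$ has a Komlós-type property for families indexed by well-founded trees. For order continuous Banach lattices this property is reflexivity. For Orlicz spaces over atomless probability spaces, with a finite coercive Young function, it is the $\Delta_2$-condition for the conjugate function. We also construct separable examples showing that the criterion becomes false if the rank of the trees is bounded by any countable ordinal.

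**Keywords.** Vector optimization, converse duality, algebraic closedness, convex core topology, relatively solid convex cones, Komlós property, reflexivity

**Mathematics Subject Classification.** 90C48, 90C29, 49N15, 46A40, 46B40, 52A05

## 1. Introduction

A converse duality theorem guarantees that solutions of the dual problem are optimal values of the primal problem. In the Lagrangian approach of Jahn [15], it rests on the closedness of the upper image $f[\Omega]+K$. Günther, Khazayel and Tammer [12] extended this approach to real linear spaces and to cones $K$ that need not be pointed or solid. Their converse duality theorem [12, Th. 4.4] assumes that the upper image is convex and closed in the convex core topology $\tau_c$.

For a convex set, this assumption says that every exterior point can be strongly separated from the set, which is exactly what the proof needs. A condition that can be checked directly is *algebraic* closedness, that is, closedness along lines. The two notions agree for relatively solid convex upper images [12, Rem. 4.7]. We study the cones for which the second can always replace the first.

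Three lines of earlier work are relevant.

- Without an order, dimension decides the matter: all algebraically closed convex sets are $\tau_c$-closed exactly in spaces of at most countable dimension (see Klee [18], Kakutani and Klee [16]). Gutman, Emel'yanov and Matyukhin [14] and Gutman and Emelyanenkov [13] studied the corresponding question for Archimedean cones in locally convex spaces. Smolyanov [20] surveys nonclosed, sequentially closed sets built from multiply indexed families.
- In an ordered space, domination turns convergent sequences into sequences that converge along a line. For normed lattices, Bilokopytov and Bohdanskyi [7, Prop. 3] describe when all relatively uniformly closed sets are norm closed. Our treatment of finite codimension uses this standard mechanism.
- Motivated by risk measures, Delbaen and Owari [8] characterized the Orlicz spaces in which every bounded sequence has order bounded forward convex combinations. This is a property of Komlós type.

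Our main result, Theorem 4.2, answers the question for *sequentially solid* cones with $K^{\&}\neq\emptyset$ (see Sections 2 and 3.1). Sequential solidness covers all relatively solid cones and all closed convex cones of Fréchet spaces. The essential case is that of countably infinite codimension of $K-K$, where the answer is a transfinite version of the property of Delbaen and Owari. For example, for the cone $\ell^p_+\times\{0\}$ in $\ell^p\times\mathbb R^{(\mathbb N)}$, algebraic closedness suffices for $1<p\le\infty$ but not for $p=1$. Theorem 4.4 shows that the criterion cannot be tested on sequences, or on trees whose rank is bounded by a countable ordinal. A different transfinite hierarchy, concerning Fatou properties, is studied by Avilés, Rosendal, Taylor and Tradacete [5].

## 2. Preliminaries

Let $E$ be a real linear space with algebraic dual $E'$. The finest locally convex topology on a linear space is denoted by $\tau_c$, and $\operatorname{cl}$ always means $\tau_c$-closure. Convex absorbing sets are $\tau_c$-neighborhoods of $0$. A set $A$ is *algebraically closed* if $[\bar x,x)\subseteq A$ implies $x\in A$. For convex $A$, this means that $A$ meets every finite-dimensional subspace in a closed set. By $\mathbb R^{(I)}$ we denote the space of finitely supported real families on $I$.

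Throughout, $K\subseteq E$ is a convex cone with $K\ne\ell(K):=K\cap(-K)$, and $x\leqq y$ means $y-x\in K$. We put

$$K^+:=\{k'\in E'\mid k'\ge0\text{ on }K\},\qquad K^{\&}:=\{k'\in E'\mid k'>0\text{ on }K\setminus\ell(K)\}.$$

We fix an algebraic complement $Z$ of $L:=K-K$ and write

$$E=L\times Z,\qquad d:=\dim Z .$$

Every element of $L$ is dominated by an element of $K$, so upper bounds in $L$ may be taken in $K$. A set $A\subseteq E$ is an *upper set* if $A+K\subseteq A$. Its sections $A^x:=\{z\in Z\mid(x,z)\in A\}$ then increase with $x\in L$. We shall study the following property of the pair $(E,K)$:

**(CL)** Every algebraically closed convex upper set in $E$ is $\tau_c$-closed.

The next lemma is classical (cf. [16, 18]).

**Lemma 2.1.** *The following assertions hold:*

1° *If $d\le\aleph_0$, then every set $P\subseteq Z$ that meets each finite-dimensional subspace in a closed set is $\tau_c$-closed.*

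2° *If $d>\aleph_0$, there is an algebraically closed convex set $B\subseteq Z$ with $0\in(\operatorname{cl}B)\setminus B$.*

*Proof.* 1° By translation, it suffices to show that $0\notin P$ implies $0\notin\operatorname{cl}P$. Given a basis $(e_n)$, choose $\varepsilon_n>0$ inductively so that the compact boxes $\sum_{n\le m}[-\varepsilon_n,\varepsilon_n]e_n$ miss $P$. Their union is convex and absorbing.

2° Identify $Z$ with $\mathbb R^{(I)}$. The set $B:=\{z\ge0\mid\sum_i\sqrt{z_i}\ge1\}$ is convex and algebraically closed, and $0\notin B$. For each $z'\in Z'$ there is $c>0$ with $z'(e_i)\le c$ for infinitely many unit vectors $e_i$. The sum of $n$ of them, divided by $n^2$, belongs to $B$ and has value at most $c/n$. Hence $0$ cannot be strongly separated from $B$. □

## 3. Algebraically closed upper sets

### 3.1. Sequentially solid cones

**Definition 3.1** (Sequential solidness). A pseudometrizable locally convex topology $\tau$ on $L$ is *admissible* if every $\tau$-null sequence has a subsequence that is bounded above. The cone $K$ is *sequentially solid* if an admissible topology exists.

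This notion depends only on $K$, not on $Z$. The construction in 2° below is standard (see [3, Ch. 2]).

**Lemma 3.1.** *The following assertions hold:*

1° *If $K$ is relatively solid, i.e., its intrinsic core $\operatorname{icor}K$ is nonempty, then $K$ is sequentially solid.*

2° *Every closed convex cone of a Fréchet space is sequentially solid. If $L$ is a Banach space in which $K$ is closed, the norm topology is admissible.*

*Proof.* 1° For $e\in\operatorname{icor}K$, use the seminorm $x\mapsto\inf\{\lambda>0\mid-\lambda e\leqq x\leqq\lambda e\}$.

2° Let $(V_n)$ be a base of absolutely convex neighborhoods of $0$ in the Fréchet space, with $2V_{n+1}\subseteq V_n$. The sets $(V_n\cap K)-(V_n\cap K)$ form a base at $0$ of a metrizable locally convex topology on $L$. Each null sequence has a subsequence $(a_n-b_n)$ with $a_n,b_n\in V_n\cap K$, which is bounded above by $\sum_na_n\in K$.

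If $L$ is a Banach space with closed unit ball $B_L$, the Krein–Šmulian theorem on closed generating cones [3, Th. 2.37] gives $c>0$ with

$$B_L\subseteq c\big((B_L\cap K)-(B_L\cap K)\big).\tag{3.1}$$

So the topology just constructed is the norm topology. □

**Lemma 3.2.** *Suppose that $\tau$ is admissible. Then:*

1° *If $x_n\to x$ in $(L,\tau)$, there are $v\in K$ and a subsequence with $x_{n_m}\leqq x+v/m$ for all $m$.*

2° *Every $k'\in K^+$ is $\tau$-continuous on $L$. If $U\subseteq L$ is convex and absorbing in $L$, then $U-K$ is a $\tau$-neighborhood of $0$.*

3° *For every sequence $(v_n)$ in $K$, there are $v\in K$ and $c_n>0$ with $v_n\leqq c_nv$ for all $n$.*

4° *If $A$ is an algebraically closed convex upper set and $Z_0\subseteq Z$ is a finite-dimensional subspace, then $A\cap(L\times Z_0)$ is closed in $(L,\tau)\times Z_0$.*

*Proof.* 1° Choose a subsequence with $m(x_{n_m}-x)\to0$ and apply admissibility.

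2° By 1°, no null sequence can stay in $\{k'\ge\varepsilon\}$ for some $\varepsilon>0$, or stay outside $U-K$.

3° Choose $\varepsilon_n>0$ with $\varepsilon_n(v_1+\dots+v_n)\to0$, and let $v$ bound a subsequence from above.

4° Let $(x_n,z_n)\in A\cap(L\times Z_0)$ tend to $(x,z)$. By 1°, we have $(x+v/m,z_{n_m})\in A$. These points converge to $(x,z)$ within a finite-dimensional subspace, so $(x,z)\in A$. □

The following formula will supply our algebraically closed sets.

**Lemma 3.3.** *Suppose that $K$ is sequentially solid and $M$ is a convex upper set. Then*

$$\widetilde M:=\{(x,z)\in E\mid\exists v\in K\ \forall\varepsilon>0:\ z\in\operatorname{cl}M^{x+\varepsilon v}\}$$

*is an algebraically closed convex upper set containing $M$.*

*Proof.* Clearly $\widetilde M$ is an upper set containing $M$. If $v_1,v_2$ witness the membership of two points, then $v_1+v_2$ witnesses the membership of their convex combinations.

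Suppose that $(x+h/n,z+w/n)\in\widetilde M$ for all $n$, with witnesses $v_n$. By Lemma 3.2 (3°), there is $v\in K$ with $v_n\leqq c_nv$ for all $n$. Enlarging $v$, we may also assume $h\leqq v$. For $\varepsilon>0$ and $n\ge2/\varepsilon$,

$$x+\frac hn+\frac{\varepsilon}{2c_n}v_n\leqq x+\varepsilon v,$$

so $z+w/n\in\operatorname{cl}M^{x+\varepsilon v}$. Letting $n\to\infty$ gives $(x,z)\in\widetilde M$. □

### 3.2. Multisequences and mean bounds

We use the multisequences of general topology (see Dolecki and Mynard [9]). A *tree* is a nonempty set $T$ of finite sequences of positive integers such that:

- $T$ is closed under initial segments and has no infinite branch;
- each $t\in T$ either has no proper extension in $T$ (a *leaf*), or satisfies $t^\frown n\in T$ for all $n\in\mathbb N$.

Leaves have rank $0$, and $\operatorname{rk}t:=\sup_n(\operatorname{rk}(t^\frown n)+1)$ for the other nodes. The rank of $T$ is the countable ordinal $\operatorname{rk}\emptyset$. Each function $N:T\to\mathbb N$ defines a *tail*

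$$T_N:=\{\text{leaves }(s_1,\dots,s_m)\mid s_{j+1}\ge N(s_1,\dots,s_j)\text{ for }0\le j<m\}.$$

Tails are nonempty, and the intersection of two tails is a tail.

A *multisequence* is a family $(x_s)$ indexed by the leaves of a tree. It *converges* to $x$ if each neighborhood of $x$ contains all terms indexed by some tail. The *join* of multisequences $(x^n_s)$, $n\in\mathbb N$, is given by $x_{n^\frown s}:=x^n_s$. Its tails are the sets $\{n^\frown s\mid n\ge m,\ s\in S_n\}$, where $m\in\mathbb N$ and $S_n$ is a tail of the $n$-th tree.

**Definition 3.2** (Mean solidness). A point $u\in L$ is a *mean bound* of a multisequence $(x_s)$ in $L$ if, for every tail $S$, some $y\in\operatorname{conv}\{x_s\mid s\in S\}$ satisfies $y\leqq u$. The cone $K$ is *mean-solid* if there is a convex set $U\subseteq L$, absorbing in $L$, such that every multisequence in $U$ has a mean bound.

Multisequences of rank one are sequences. A sequence $(x_n)$ has a mean bound exactly when some sequence of forward convex combinations $y_n\in\operatorname{conv}\{x_m\mid m\ge n\}$ is bounded above. Relatively solid cones are mean-solid: take $U=e-K$ with $e\in\operatorname{icor}K$.

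**Lemma 3.4.** *If $d\le\aleph_0$ and $P\subseteq Z$, then every point of $\operatorname{cl}P$ is the $\tau_c$-limit of a multisequence in $P$.*

*Proof.* The set of such limits contains $P$. Taking joins shows that it is sequentially closed. Hence it is $\tau_c$-closed by Lemma 2.1 (1°). □

The next lemma encodes a multisequence in an upper set.

**Lemma 3.5.** *Suppose that $K$ is sequentially solid and $d$ is infinite. Let $(x_s)$ be a multisequence in $K$ with tree $T$. Choose linearly independent vectors $e_t\in Z$, $t\in T$, and put*

$$z_\emptyset:=0,\qquad z_{t^\frown n}:=z_t+e_t/n .$$

*Then there is an algebraically closed convex upper set $A$, containing $(x_s,z_s)$ for every leaf $s$, such that:*

1° *If $(x,0)\in A$, there is $v\in K$ such that $2(x+\varepsilon v)$ is a mean bound of $(x_s)$ for every $\varepsilon>0$.*

2° *If $k'(x_s)\to0$ for every $k'\in K^+$, then $0\in\operatorname{cl}A$.*

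*Proof.* Put $M:=\operatorname{conv}\{(x_s,z_s)\mid s\text{ a leaf}\}+K$ and $A:=\widetilde M$.

1° Choose $v\in K$ with $0\in\operatorname{cl}M^{x+\varepsilon v}$ for all $\varepsilon>0$. Fix $\varepsilon$ and a tail $T_N$, and choose $z'\in Z'$ with $z'(e_t)=N(t)$ for all $t\in T$. Then $z'(z_s)\ge0$ for all leaves, and $z'(z_s)\ge1$ for leaves outside $T_N$.

Since $M^{x+\varepsilon v}$ meets $\{z'<1/2\}$, there are finitely supported convex weights $\lambda_s$ with

$$\sum_s\lambda_sx_s\leqq x+\varepsilon v,\qquad\sum_s\lambda_sz'(z_s)<\tfrac12 .$$

Thus $\sigma:=\sum_{s\in T_N}\lambda_s>1/2$. As all $x_s$ belong to $K$,

$$\sigma^{-1}\sum_{s\in T_N}\lambda_sx_s\leqq2\sum_s\lambda_sx_s\leqq2(x+\varepsilon v).$$

2° A functional $y'\in E'$ that is bounded below on $A$ belongs to $K^+$. Given $\varepsilon>0$, choose $\varepsilon_t>0$ with $\sum_t\varepsilon_t\le\varepsilon$, and choose $N(t)\ge|y'(e_t)|/\varepsilon_t$. Then $|y'(z_s)|\le\varepsilon$ on $T_N$. Hence $y'(x_s,z_s)\to0$ and $\inf y'[A]\le0$. So $0$ cannot be strongly separated from $A$. □

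### 3.3. The closedness theorem

**Theorem 3.1.** *The following assertions hold:*

1° *If $K$ is sequentially solid and $d$ is finite, then (CL) holds.*

2° *If $K$ is sequentially solid and $d=\aleph_0$, then (CL) holds if and only if $K$ is mean-solid.*

3° *If $d>\aleph_0$, then (CL) fails.*

*Whenever (CL) fails in 2° or 3°, there is an algebraically closed convex upper set $A$ with $0\in\operatorname{cl}A$ and $A\cap L=\emptyset$.*

*Proof.* Assertion 1° follows from Lemma 3.2 (4°), since $\tau_c$ is finer than the product topology. For 3°, take $A:=L\times B$ with $B$ from Lemma 2.1 (2°). It remains to prove 2°.

*Sufficiency.* Let $U$ be as in Definition 3.2, and let $A$ be an algebraically closed convex upper set. By translation, it suffices to show that $0\in\operatorname{cl}A$ implies $0\in A$.

For each $n$, the origin of $Z$ lies in the closure of $\bigcup_{x\in U/n}A^x$. By Lemma 3.4, there is a multisequence $(x^n_s,z^n_s)$ in $A$ with $nx^n_s\in U$ and $z^n_s\to0$. The join of the multisequences $(nx^n_s)$ has a mean bound $u\in K$.

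Fix $m\in\mathbb N$ and a convex neighborhood $W$ of $0$ in $Z$. Choose tails $S_n$ with $z^n_s\in W$ for $s\in S_n$. There are convex weights $\lambda_{ns}$, supported on finitely many pairs with $n\ge m$ and $s\in S_n$, such that

$$\sum\lambda_{ns}\,nx^n_s\leqq u .$$

Put $\sigma:=\sum n\lambda_{ns}\ge m$. Combining the points $(x^n_s,z^n_s)$ with the convex weights $n\lambda_{ns}/\sigma$ gives $(x,z)\in A$ with $z\in W$ and $x\leqq u/\sigma\leqq u/m$. Therefore $A^{u/m}$ meets every such $W$.

This section is convex and algebraically closed, so it is $\tau_c$-closed by Lemma 2.1 (1°). Thus $(u/m,0)\in A$ for every $m$, and $0\in A$.

*Necessity.* Suppose that $K$ is not mean-solid. Let $(U_n)$ be a decreasing base of convex neighborhoods of $0$ for an admissible topology. The set $(U_n\cap K)-K$ is convex and absorbing in $L$, so it contains a multisequence without a mean bound. Enlarging its terms, we obtain such a multisequence $(x^n_s)$ in $U_n\cap K$.

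We claim that their join has no mean bound. Suppose that $u\in K$ is one. For each $n$, choose a tail $S_n$ such that no point of $M_n:=\operatorname{conv}\{x^n_s\mid s\in S_n\}$ is dominated by $2^nu$. Some finite convex combination $\sum\lambda_ny_n$, with $y_n\in M_n\subseteq K$, is dominated by $u$. At least one weight satisfies $\lambda_n\ge2^{-n}$. Then $y_n\leqq2^nu$, a contradiction.

The join tends to $0$ in the admissible topology. By Lemma 3.2 (2°) and Lemma 3.5, the associated set $A$ satisfies $0\in\operatorname{cl}A$ and $A\cap L=\emptyset$. □

**Remark 3.1.** Sequential solidness cannot be dropped from 1° or 2°. For uncountable $I$ and $K=\mathbb R^{(I)}_+\subseteq E=\mathbb R^{(I)}$, we have $d=0$, yet the set $B$ from the proof of Lemma 2.1 violates (CL). On the other hand, (CL) always holds if $\dim E=\aleph_0$, although $\mathbb R_+^{(\mathbb N)}$ is not mean-solid. Indeed, no sequence $(\varepsilon_ne_n)$ with $\varepsilon_n>0$ has a mean bound there.

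## 4. Converse duality for abstract vector optimization problems

### 4.1. Primal and dual optimization problems

We adopt the setting of [12]. Let $X,V$ be real linear spaces, $\widehat\Omega\subseteq X$ a convex set, $C\subseteq V$ a convex cone, $f:X\to E$ and $g:\widehat\Omega\to V$. Assuming feasibility, consider

$$f(x)\to\min\ \text{w.r.t. }K,\qquad x\in\Omega:=\{x\in\widehat\Omega\mid g(x)\in-C\}.\tag{P}$$

To treat both dual problems of [12] together, we distinguish two cases:

- $i=1$: we assume $K^{\&}\ne\emptyset$ and put $\Lambda_1:=K^{\&}$, $K_1:=K\setminus\ell(K)$;
- $i=2$: we assume that $K$ is relatively solid and put $\Lambda_2:=K^+\setminus\ell(K^+)$, $K_2:=\operatorname{icor}K$.

In both cases, $\emptyset\neq\Lambda_i=\Lambda_i+K^+\subseteq K^+$, and each member of $\Lambda_i$ is strictly positive on $K_i\neq\emptyset$ (see [12, Sec. 2] and [17]).

A point $\bar y$ solves the primal problem $\mathscr P_i$ if it minimizes some $k'\in\Lambda_i$ over $f[\Omega]+K$. It solves the dual problem $\mathscr D_i$ if $\bar y\in\Psi^i$ and $(\bar y+K_i)\cap\Psi^i=\emptyset$, where

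$$\Psi^i:=\{y\in E\mid\exists k'\in\Lambda_i,\ c'\in C^+\ \forall x\in\widehat\Omega:\ k'(f(x))+c'(g(x))\ge k'(y)\}.$$

If $K^{\&}$ were empty, $\mathscr D_1$ would have no feasible point. The regularity condition is

$$\inf_{\Omega}k'\circ f=\sup_{c'\in C^+}\inf_{\widehat\Omega}\,(k'\circ f+c'\circ g)\quad\text{for all }k'\in\Lambda_i .\tag{R$i$}$$

The improvement of [12, Th. 4.4] in question is the following property of $(E,K)$:

**(CD$i$)** For every problem (P) that satisfies (R$i$) and has a convex, algebraically closed upper image, each solution of $\mathscr D_i$ solves $\mathscr P_i$.

### 4.2. Main converse duality theorems

**Theorem 4.1.** *Suppose that $i=1$ and $K^{\&}\ne\emptyset$, or that $i=2$ and $K$ is relatively solid. Then (CD$i$) is equivalent to (CL).*

*More precisely, let $A$ be an algebraically closed convex upper set with $0\in(\operatorname{cl}A)\setminus A$. Then $0$ solves $\mathscr D_i$ for a problem whose upper image is convex, algebraically closed and contained in $A$. This problem has a linear objective and satisfies the Slater condition, and (R$i$) holds with all suprema attained.*

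*Proof.* Under (CL), property (CD$i$) follows from [12, Th. 4.4], whose argument we recall. Let $\bar y$ solve $\mathscr D_i$ and put $Y:=f[\Omega]+K$. Dual feasibility gives $k'\in\Lambda_i$ with $k'(\bar y)\le\inf k'[Y]$, so it suffices to show $\bar y\in Y$. Otherwise, separation gives $y'\in K^+$ with $y'(\bar y)<\inf y'[Y]$. Applying (R$i$) to $k'+y'$ yields $\bar y+\varepsilon k\in\Psi^i$ for $k\in K_i$ and small $\varepsilon>0$, a contradiction.

If (CL) fails, a set $A$ as in the statement exists after a translation. Fix $k'\in\Lambda_i$ and $k\in K_i$, and put

$$Y:=A\cap\{k'\ge0\}.$$

This is an algebraically closed convex upper set. For $\varepsilon>0$, the point $\varepsilon k$ belongs to $\operatorname{cl}A$ and to the open set $\{k'>0\}$, hence to $\operatorname{cl}Y$. Consequently $0\in\operatorname{cl}Y$.

Take $X:=E$, $\widehat\Omega:=Y$, $f:=\mathrm{id}_E$, $V:=\mathbb R$, $C:=\mathbb R_+$ and $g:\equiv-1$. The upper image is $Y$, the Slater condition holds, and $c'=0$ gives equality in (R$i$). The pair $(k',0)$ shows that $0\in\Psi^i$. If $y\in K_i\cap\Psi^i$, then some $k''\in\Lambda_i$ satisfies

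$$0<k''(y)\le\inf k''[Y],$$

which contradicts $0\in\operatorname{cl}Y$. Thus $0$ solves $\mathscr D_i$, although $0\notin Y$. □

**Theorem 4.2.** *The following assertions hold:*

1° *Suppose that $K$ is sequentially solid and $K^{\&}\ne\emptyset$. Then (CD1) holds if and only if either $d$ is finite, or $d=\aleph_0$ and $K$ is mean-solid.*

2° *Suppose that $K$ is relatively solid. Then (CD2) holds if and only if $d\le\aleph_0$. If $K^{\&}\ne\emptyset$, the same is true of (CD1).*

*In each case of failure, there is a counterexample as in Theorem 4.1 with a dual solution that is comparable to no point of the upper image.*

*Proof.* Combine Theorems 3.1 and 4.1, recalling that relatively solid cones are sequentially solid and mean-solid. The last assertion follows from $A\cap L=\emptyset$. □

**Example 4.1.** Let $E=\ell^1\times\mathbb R^{(\mathbb N)}$ and $K=\ell^1_+\times\{0\}$. Put

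$$A:=\Big\{(x,z)\ \Big|\ x\ge0,\ z\ge0,\ \sum_nn\sum_j\min\{x_j,jz_n\}\ge1\Big\}.$$

On the nonnegative orthant, the double sum is finite, concave, increasing and, by dominated convergence, continuous on segments. So $A$ is an algebraically closed convex upper set, and it contains no point $(x,0)$.

However, $A$ contains all points $(e_j/n,\ e_n/(nj))$. Every $k'\in K^+$ is continuous on $\ell^1$, so letting first $j$ and then $n$ tend to infinity gives $\inf k'[A]\le0$. Hence $0\in\operatorname{cl}A$. Since $\sum_jx_j\geq0$ on $A$, the proof of Theorem 4.1 shows that $0$ solves $\mathscr D_1$ for the problem of minimizing $\mathrm{id}_E$ over $A$.

### 4.3. Classical ordering cones

Sequences do suffice if their mean bounds can be chosen with almost no increase of the norm.

**Lemma 4.1.** *Suppose that $L$ is a Banach space, $K$ is closed in $L$, and $d\le\aleph_0$. Assume that every sequence in $B_L$ has, for each $\varepsilon>0$, a mean bound of norm at most $1+\varepsilon$. Then (CL) holds.*

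*Proof.* Let $A$ be an algebraically closed convex upper set with $0\notin A$. Put $h(z):=\inf\{\|x\|\mid(x,z)\in A\}$. By Lemma 3.2 (4°), we can choose $0<r<h(0)$. Let $P:=\{h\le r\}$.

Suppose that $z_n\in P$ and $z_n\to z$ in a finite-dimensional subspace. For $r<r'<r''$, choose $(x_n,z_n)\in A$ with $\|x_n\|\le r'$, and a mean bound $u$ of $(x_n)$ with $\|u\|\le r''$. The section $A^u$ contains a sequence of forward convex combinations of $(z_n)$, so it contains $z$. Letting $r''\downarrow r$ gives $z\in P$.

By Lemma 2.1 (1°), $P$ is $\tau_c$-closed. Thus $\{\|x\|<r\}\times(Z\setminus P)$ is a neighborhood of $0$ that misses $A$. □

Below, a Young function $\Phi:\mathbb R\to\mathbb R$ is even and convex, with $\Phi(0)=0$ and $\Phi(t)/t\to\infty$ as $t\to\infty$. Its conjugate $\Phi^*$ satisfies $\Delta_2$ if $\limsup_{t\to\infty}\Phi^*(2t)/\Phi^*(t)<\infty$. The Orlicz space $L^\Phi$ carries the Luxemburg norm. Over an atomless probability space, Delbaen and Owari [8, Th. 3.11, Cor. 3.4] proved:

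- $\Phi^*$ satisfies $\Delta_2$ if and only if every bounded sequence in $L^\Phi$ has an order bounded sequence of forward convex combinations;
- in that case, every bounded disjoint sequence in $L^\Phi$ is weakly null.

**Theorem 4.3.** *Suppose that $d=\aleph_0$ and $K^{\&}\ne\emptyset$.*

1° *Let $L$ be a Banach space in which $K$ is closed and all order intervals are weakly compact. Then (CD1) holds if and only if $L$ is reflexive.*

2° *Let $L=L^\Phi$ over an atomless probability space, and $K=L^\Phi_+$. Then (CD1) holds if and only if $\Phi^*$ satisfies $\Delta_2$.*

*Proof.* In both cases, (CD1) implies that every bounded sequence has a mean bound, by Theorem 4.2 and Lemma 3.2 (2°). For the converse implications, we verify the hypothesis of Lemma 4.1.

1° Assume (CD1). Let $(M_n)$ be a decreasing sequence of nonempty closed convex subsets of $B_L\cap K$. Choose $x_n\in M_n$ and a mean bound $u$ of $(x_n)$. Each $M_n$ meets the weakly compact interval $K\cap(u-K)$, so $\bigcap_nM_n\ne\emptyset$. By Šmulian's theorem [10, Th. V.6.2], this intersection property makes $B_L\cap K$ weakly compact. By (3.1), $L$ is reflexive.

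Conversely, if $L$ is reflexive, a sequence in $B_L$ has forward convex combinations converging in norm to some $x\in B_L$. By Lemma 3.2 (1°), there is $v\in K$ such that each $x+v/m$ is a mean bound.

2° A mean bound of $(|x_n|)$ gives order bounded forward convex combinations of $(x_n)$. Hence (CD1) implies $\Delta_2$.

Conversely, assume $\Delta_2$ and let $x_n\in B_L$. We may suppose $x_n\ge0$. The sequence $(\Phi(x_n))$ is bounded in $L^1$. By the Kadec–Pełczyński splitting lemma [1, Lem. 5.2.8], after passing to a subsequence there are disjoint sets $D_n$ such that, for $w_n:=x_n1_{D_n}$ and $r_n:=x_n-w_n$, the sequence $(\Phi(r_n))$ is uniformly integrable. Then $w_n\to0$ weakly in $L^\Phi$. Since $(r_n)$ is also uniformly integrable, we may assume $r_n\to r$ weakly in $L^1$.

Mazur's theorem gives forward convex combinations $(\bar r_n,\bar w_n)\to(r,0)$ in $L^1\times L^\Phi$. By convexity, $(\Phi(\bar r_n))$ is uniformly integrable. Hence it converges to $\Phi(r)$ in $L^1$, and $\int\Phi(r)\le1$. Pass to a subsequence with

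$$\sum_n\|\Phi(\bar r_n)-\Phi(r)\|_1\le\varepsilon,\qquad\sum_n\|\bar w_n\|\le\varepsilon .$$

Then $\int\Phi(\sup_n\bar r_n)\le1+\varepsilon$. Therefore $\sup_n\bar r_n+\sum_n\bar w_n$ is a mean bound of $(x_n)$ of norm at most $1+2\varepsilon$. □

**Remark 4.1.** Order continuous Banach lattices have weakly compact order intervals [2, Th. 4.9]. Thus, for $d=\aleph_0$ and the usual cones, Theorems 4.2 and 4.3 give:

- (CD1) holds for $\ell^p$ and $L^p[0,1]$ with $1<p\le\infty$, for $C[0,1]$, and for the exponential Orlicz space on $[0,1]$;
- (CD1) fails for $c_0$, $\ell^1$, $L^1[0,1]$, and the entropy space $L\log L$ on $[0,1]$.

### 4.4. No countable rank suffices

These examples might suggest that only sequences need to be tested in Definition 3.2. This is false, and so is every version with a countable bound on the rank.

**Theorem 4.4.** *For every countable ordinal $\alpha$, there is a separable Banach space $L$ with a closed, pointed, generating convex cone $K$, satisfying $K^{\&}\ne\emptyset$, such that:*

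1° *Every bounded multisequence in $L$ of rank at most $\alpha$ has a mean bound.*

2° *Property (CD1) fails in $E=L\times\mathbb R^{(\mathbb N)}$.*

*Proof.* **Step 1: the norm.** Let $\mathscr F$ be a family of finite subsets of $\mathbb N$ that contains all singletons, is hereditary (closed under subsets), is compact in $\{0,1\}^{\mathbb N}$, and has nonempty Cantor–Bendixson derivative $\mathscr F^{(\alpha+1)}$. The Schreier family of order $\alpha+1$ has these properties [4]. All derivatives of $\mathscr F$ are hereditary, and therefore

$$F\in\mathscr F^{(\beta+1)}\ \Longrightarrow\ F\cup\{m\}\in\mathscr F^{(\beta)}\text{ for infinitely many }m.\tag{4.1}$$

Put

$$\Gamma:=\{(i,j)\in\mathbb N^2\mid i\le j\},\qquad\Gamma_k:=\{(i,j)\in\Gamma\mid i\le k\},$$

$$R(F):=\{(i,j)\in\Gamma\mid[i,j]\cap F\ne\emptyset\}.$$

Call $D\subseteq\Gamma$ *small* if $D\subseteq R(F)$ for some $F\in\mathscr F$. Since $F\mapsto R(F)$ is continuous, the small sets form a compact subset of $\{0,1\}^\Gamma$. Each row $\{(i,j)\mid j\ge i\}$ is small, and each small set lies in some $\Gamma_k$.

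For $u\in\mathbb R^\Gamma$, write $u(D):=\sum_{\gamma\in D}u_\gamma$ whenever the sum is defined. Following the pattern of Baernstein [6] and Kutzarova and Troyanski [19], put

$$\|u\|:=\sup\Big\{\Big(\sum_r|u|(D_r)^2\Big)^{1/2}\ \Big|\ D_1,D_2,\dots\text{ pairwise disjoint and small}\Big\}.$$

This norm is pointwise lower semicontinuous, and $J:=\{u\mid\|u\|<\infty\}$ is a Banach lattice. We have $|u|(\Gamma_k)\le k\|u\|$. As finite sets $H$ increase to $\Gamma$,

$$\|u-u1_H\|^2\le\|u\|^2-\|u1_H\|^2\to0 .$$

So the finitely supported vectors are dense, and $J$ is separable.

**Step 2: weakly null sequences.** We claim:

$$\text{if }(v_k)\text{ is bounded in }J,\ v_k\ge0\text{ and }v_k=0\text{ on }\Gamma_k,\text{ then }v_k\to0\text{ weakly.}\tag{4.2}$$

Let $Q$ consist of all $q=((c_r),(D_r))$ with $c_1\ge c_2\ge\dots\ge0$, $\sum c_r^2\le1$, and pairwise disjoint small sets $D_r$. It is compact in the product topology. Put $\hat u(q):=\sum_rc_ru(D_r)$. Then $\|\hat u\|_\infty\le\|u\|$, with equality for $u\ge0$.

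For a unit vector $u=1_{\{\gamma\}}$, the series converges uniformly because $c_r\le r^{-1/2}$, so $\hat u$ is continuous. By density, $\hat u\in C(Q)$ for all $u\in J$.

Fix $q$ and $m$. For large $k$, the vector $v_k$ vanishes on $D_1,\dots,D_m$, so

$$0\le\hat v_k(q)\le\Big(\sum_{r>m}c_r^2\Big)^{1/2}\|v_k\|.$$

Thus $\hat v_k\to0$ pointwise and boundedly, hence weakly in $C(Q)$. By Mazur's theorem and positivity, $0$ lies in the norm closed convex hull of every subsequence of $(v_k)$. This proves (4.2).

**Step 3: the cone.** Put

$$L:=\mathbb R\times J,\qquad K:=\{(a,u)\in L\mid u^-(\Gamma)\le a\},$$

where $u^-$ is the coordinatewise negative part. This is a pointed convex cone, closed by Fatou's lemma. It is generating because it contains $\mathbb R_+\times J_+$. The functional $(a,u)\mapsto a+\sum2^{-i-j}u_{ij}$ is strictly positive on $K\setminus\{0\}$. For summable $w\ge0$, we have

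$$(0,w)\leqq(w(\Gamma),0).\tag{4.3}$$

**Step 4: proof of 2°.** Consider the multisequence of rank two

$$x_{(i,n)}:=(0,1_{\{(i,i+n)\}})\in K,$$

and let $A$ be the set from Lemma 3.5. Each $k'\in K^+$ is continuous on $L$, so (4.2) gives $\sup_n|k'(x_{(i,n)})|\to0$ as $i\to\infty$. Hence $0\in\operatorname{cl}A$.

Let $(a,u)$ be a mean bound of this multisequence, and let $\delta>0$. The rows of $u$ are summable, so there are integers $N(i)$ such that $H:=\{(i,i+n)\mid i\in\mathbb N,\ n\ge N(i)\}$ satisfies $|u|(H)\le\delta$. Some probability vector $w$ supported in $H$ satisfies $(0,w)\leqq(a,u)$. Consequently

$$a\ge(u-w)^-(\Gamma)\ge w(H)-|u|(H)\ge1-\delta .$$

So every mean bound has first coordinate at least $1$. By Lemma 3.5 (1°), $0\notin A$. Theorem 4.1 now gives 2°.

**Step 5: proof of 1°.** A bounded multisequence $(a_s,u_s)$ is dominated termwise by $(\sup_{s'}|a_{s'}|,0)+(0,|u_s|)$. It therefore suffices to treat $x_s=(0,u_s)$ with $u_s\ge0$ and $\|u_s\|\le1$. Let $T$ be its tree, of rank at most $\alpha$, and let $A$ and $z_t$ be as in Lemma 3.5.

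We show by induction on the rank that, for each $t\in T$, there are $a\ge0$ and $u\ge0$ with $\|u\|\le1$ such that

$$((a,u),z_t)\in A\quad\text{and}\quad a+u(R(F))\le1\ \text{ for all }F\in\mathscr F^{(\operatorname{rk}t+1)}.\tag{4.4}$$

For a leaf $s$, take $(0,u_s)$. Otherwise, let $\beta:=\operatorname{rk}t$, and let $(a_n,u_n)$ be the pair for $t^\frown n$. Each of these pairs satisfies the inequality in (4.4) for all $F\in\mathscr F^{(\beta)}$. In particular, $a_n\le1$.

Passing to a subsequence, assume that $a_n\to a'$ and $u_n\to u$ pointwise. Then $u\ge0$ and $\|u\|\le1$. Put $w_n:=(u_n-u)^+$. After a further diagonal extraction, $\mu_k:=\lim_nw_n(\Gamma_k)$ exists for every $k$.

Fix $F\in\mathscr F^{(\beta+1)}$ and $k$. By (4.1), there is $m\ge k$ with $F':=F\cup\{m\}\in\mathscr F^{(\beta)}$. Since $u_n=\min\{u_n,u\}+w_n$,

$$1\ge a_n+u_n(R(F'))\ge a_n+\min\{u_n,u\}(R(F))+w_n(\Gamma_k\cap R(F')).$$

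The set $\Gamma_k\setminus R(F')$ is finite, because its elements $(i,j)$ satisfy $j<m$. Also $w_n\to0$ pointwise. Fatou's lemma therefore gives

$$a'+u(R(F))+\mu_k\le1 .$$

As $\mathscr F^{(\beta+1)}\neq\emptyset$, the number $\mu:=\sup_k\mu_k$ is finite, and the pair $(a'+\mu,u)$ satisfies the inequality in (4.4).

To prove membership in $A$, choose $n_1<n_2<\dots$ with $w_{n_k}(\Gamma_k)\le\mu+1/k$, and put $v_k:=w_{n_k}1_{\Gamma\setminus\Gamma_k}$. By (4.3),

$$(a_{n_k},u_{n_k})\leqq y_k:=(a_{n_k}+\mu+1/k,\ u+v_k).$$

Hence $(y_k,z_{t^\frown n_k})\in A$. By (4.2), these points converge weakly to $((a'+\mu,u),z_t)$ in $L\times\operatorname{span}\{z_t,e_t\}$. The part of $A$ in this space is convex and, by Lemma 3.2 (4°), norm closed. So it contains the limit, which proves (4.4).

At the root, (4.4) gives a point $(x,0)\in A$. By Lemma 3.5 (1°), $(x_s)$ has a mean bound. □

## 5. Conclusions

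For sequentially solid cones with $K^{\&}\ne\emptyset$, we have determined exactly when the converse duality theorem of [12] holds under algebraic closedness. For the relatively solid cones studied in [11, 12, 17], the boundary lies between countable and uncountable codimension. In the larger class, the case of countably infinite codimension is decided by mean solidness, and trees of arbitrarily large countable rank are needed even among separable Banach spaces.

Two questions remain open. We have not classified the cones that are not sequentially solid when $d\le\aleph_0$. We also do not know whether the examples of Theorem 4.4 can be chosen to be Banach lattices with their positive cones.

## References

[1] F. Albiac, N. J. Kalton: *Topics in Banach Space Theory*, Springer, New York (2006).

[2] C. D. Aliprantis, O. Burkinshaw: *Positive Operators*, Springer, Dordrecht (2006).

[3] C. D. Aliprantis, R. Tourky: *Cones and Duality*, Amer. Math. Soc., Providence (2007).

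[4] D. E. Alspach, S. A. Argyros: *Complexity of weakly null sequences*, Dissertationes Math. 321 (1992).

[5] A. Avilés, C. Rosendal, M. A. Taylor, P. Tradacete: *A classification of order convergence via a transfinite Fatou hierarchy*, arXiv:2604.02588 (2026).

[6] A. Baernstein II: *On reflexivity and summability*, Studia Math. 42 (1972) 91–94.

[7] E. Bilokopytov, V. Bohdanskyi: *Normed lattices majorizing in their norm completions*, arXiv:2604.09939 (2026).

[8] F. Delbaen, K. Owari: *Convex functions on dual Orlicz spaces*, Positivity 23 (2019) 1051–1064; numbering as in arXiv:1611.06218.

[9] S. Dolecki, F. Mynard: *Cascades and multifilters*, Topology Appl. 104 (2000) 53–65.

[10] N. Dunford, J. T. Schwartz: *Linear Operators, Part I*, Interscience, New York (1958).

[11] C. Günther, B. Khazayel, C. Tammer: *Vector optimization w.r.t. relatively solid convex cones in real linear spaces*, J. Optim. Theory Appl., doi:10.1007/s10957-021-01976-y.

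[12] C. Günther, B. Khazayel, C. Tammer: *Duality assertions in vector optimization w.r.t. relatively solid convex cones in real linear spaces*; numbering as in the preprint version.

[13] A. E. Gutman, I. A. Emelyanenkov: *Locally convex spaces with all Archimedean cones closed*, Sib. Math. J. 64/5 (2023) 1117–1136.

[14] A. E. Gutman, E. Yu. Emel'yanov, A. V. Matyukhin: *Nonclosed Archimedean cones in locally convex spaces*, Vladikavkaz. Mat. Zh. 17/3 (2015) 36–43.

[15] J. Jahn: *Duality in vector optimization*, Math. Program. 25 (1983) 343–353.

[16] S. Kakutani, V. Klee: *The finite topology of a linear space*, Arch. Math. 14 (1963) 55–58.

[17] B. Khazayel, A. Farajzadeh, C. Günther, C. Tammer: *On the intrinsic core of convex cones in real linear spaces*, SIAM J. Optim. 31/2 (2021) 1276–1298.

[18] V. Klee: *Convex sets in linear spaces. III*, Duke Math. J. 20 (1953) 105–111.

[19] D. N. Kutzarova, S. L. Troyanski: *Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction*, Studia Math. 72 (1982) 91–95.

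[20] O. G. Smolyanov: *Nonclosed sequentially closed subsets of locally convex spaces and applications*, Note Mat. 12 (1992), doi:10.1285/i15900932v12p237.
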